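# Modified Cholesky Approximation of the Identity plus Gaussian Noise: A Critical Noise Level and a Pivot Bound that Removes It

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reimer's modified Cholesky algorithm repairs an indefinite correlation matrix by shrinking each row just enough to keep its pivot above a bound $l\in(0,1)$. It is analyzed here in exact arithmetic, as $n\to\infty$, on the $n\times n$ identity plus off-diagonal Gaussian noise of variance $\sigma^2/n$.

Every constant bound $l$ has a finite critical noise level $\sigma_c(l)$, which equals $1/2$ exactly if $l\le 1/2$. Without pivoting, the condition number of the output has a finite limit below this level and is $l^{-(1-\sigma_c^2/\sigma^2+o(1))n}$ above it. The limit of the normalized approximation error is also determined. Above the critical level, with high probability, every pivot order gives a condition number of at least $\exp(n^{1/11})$.

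Without pivoting, the varying bound $l_k=\frac12(1+\sqrt{1-r^2k/n})$, $0<r<1$, removes the breakdown for every fixed $\sigma$. The limiting condition number is at most $(1+r)/(1-r)$. The Frobenius error is asymptotically minimal among all pivot orders and row shrinkage factors which respect this limit.

## 1 Introduction

Estimated correlation matrices are often indefinite and must be repaired before use. Reimer [1] proposed a repair at essentially the cost of one Cholesky decomposition. Whenever a pivot would fall below a bound $l$, the off-diagonal part of the current row is shrunk. Earlier rows are never revisited.

This article asks what that feedback does to a large noisy matrix. Constant bounds are analyzed in Section 2 and a varying bound in Section 3. Section 4 concludes. The probabilistic tools are collected in the appendix.

### 1.1 Objectives of the analysis

For a unit diagonal, [1, Subsection 2.5] guarantees that the output $B$ satisfies $\kappa_2(B)\le 4l^{-n-1}$. The experiments in [1], with $n\le 50$ and a tuned $l$, are far more favorable. They also suggest half of the diagonal value, here $1/2$, as a useful bound. Three questions arise.

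- **(Q1)** Is an exponential condition number exceptional or typical?
- **(Q2)** Can pivoting prevent ill-conditioning?
- **(Q3)** What distinguishes the value $1/2$, and which bound is best?

They are studied for the simplest analogue of the test matrices in [1], the identity plus Gaussian noise. Theorem 2 answers (Q1), Theorem 3 answers (Q2), and Theorems 1, 4 and 5 answer (Q3).

### 1.2 Existing results

Modified Cholesky algorithms have been assessed by worst-case bounds and experiments [1, 2]. No average-case analysis of one is known to us.

Such analyses exist for Gaussian elimination [3, 4, 5], and random triangular matrices are exponentially ill-conditioned [6]. In those problems the matrix is not changed in response to its pivots. The nearest correlation matrix to an entrywise noisy matrix is studied in [7]. Algorithms for the best uniform shrinkage factor, based on repeated factorizations or eigenvalue computations, are given in [8].

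Random matrices with a *prescribed* variance profile are well understood [9, 10, 11, 12], and these results are used below. Here the algorithm generates the profile itself, and the profile drives the matrix to singularity. The resulting feedback equation, and the behavior after its solution ends, are the main new subjects.

## 2 The algorithm with a constant bound

### 2.1 The algorithm and the random model

**Definition 1.** Fix $\sigma>0$ and put $s^2:=\sigma^2/n$, $t_k:=ks^2$ and $k(t):=\lfloor t/s^2\rfloor$. Let $A:=I+N$, where $N\in\mathbb R^{n\times n}$ is symmetric with zero diagonal and independent $\mathcal N(0,s^2)$ entries above it. For a permutation $p$ and $\omega\in[0,1]^n$ define
$$H(\omega,p)_{ij}:=\omega_{\max\{i,j\}}N_{p_ip_j},\qquad a_k:=(N_{p_ip_k})_{i<k}.$$
The identity permutation is omitted from the notation. A subscript $k$ on a matrix denotes its leading $k\times k$ block.

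The algorithm MATRIX of [1] is used with the rule MINIMAL_CHANGE, a prescribed unit diagonal, no upper pivot bound and lower bounds $l_k\in(0,1)$ not below its stability parameter. The rule then selects the largest feasible shrinkage factor. In pivot order, the output is $B=I+H(\omega,p)$, where
$$\alpha_k:=a_k^TB_{k-1}^{-1}a_k,\qquad \omega_k^2=\min\Big\{1,\frac{1-l_k}{\alpha_k}\Big\},\qquad d_k=1-\omega_k^2\alpha_k=\max\{l_k,1-\alpha_k\}.\tag{1}$$
Here $\alpha_1=0$, $\omega_1=1$, and the $d_k$ are the pivots of $B$. Every pivoting strategy produces (1) for some $p$.

Random limits are limits in probability as $n\to\infty$. "With high probability" means with probability tending to one, and $\|\cdot\|$ is the spectral norm. Unless stated otherwise, $l_k=l$ is fixed and
$$\Phi(\alpha):=\min\{1,(1-l)/\alpha\},\qquad \Phi(0):=1.$$
This function is nonincreasing with Lipschitz constant $1/(1-l)$.

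### 2.2 The limiting shrinkage profile

In this subsection a deterministic function $w$ is constructed, for which $\omega_k^2\approx w(t_k)$ is shown later.

**Definition 2.** For measurable $v:[0,t]\to[0,1]$ let
$$Sf(x):=\int_0^t v(\max\{x,y\})f(y)\,dy,\qquad c_0:=1,\qquad c_{j+1}:=\sum_{i=0}^jc_i\,Sc_{j-i},$$
and $M_j(v,t):=\int_0^tc_j$. Let $\mu_{v,t}$ be the symmetric measure with $2j$-th moments $M_j(v,t)$, see (F1) in the appendix. Put
$$\rho(v,t):=\lim_j M_j^{1/2j},\qquad m(v,t):=\sum_jM_j,\qquad \Psi(v,t):=\sum_j(2j+1)M_j .$$

Equivalently, $M_j$ is a sum over rooted plane trees with $j$ edges. The vertex labels are integrated over $[0,t]$, and an edge with labels $x,y$ has weight $v(\max\{x,y\})$. Hence $M_j,\rho,m,\Psi$ are nondecreasing in $v$ and $t$.

The support of $\mu_{v,t}$ ends at $\pm\rho$, so $M_j\le t\rho^{2j}$. If $\rho<1$, then $m$ and $\Psi$ are the integrals of $(1+\lambda)^{-1}$ and $(1+\lambda)^{-2}$, and $m(v,\cdot)$ is continuous on $[0,t]$. For constant $v$ with $4vt<1$,
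$$\rho=2\sqrt{vt},\qquad v\,m=\tfrac12\big(1-\sqrt{1-4vt}\big).\tag{2}$$

The first lemma is a continuous form of Lehner's formula [12].

**Lemma 1.** *If $v$ is continuous, then $\rho(v,t)=\inf_f\max_{[0,t]}(1/f+Sf)$, where $f$ ranges over the positive continuous functions.*

*Proof.* The series $g_y:=\sum_jc_jy^{-2j-1}$ satisfies $yg_y=1+g_ySg_y$. Its partial sums satisfy $yg^{(J+1)}\le1+g^{(J)}Sg^{(J)}$. If $1/f+Sf\le y$, induction gives $g_y\le f$, so $\rho\le y$.

Conversely, let $y>y'>\rho$. Then $g_{y'}$ is integrable, so $Sg_{y'}$ is continuous. It is at most $y'$ almost everywhere, hence everywhere. The partial sums of $g_y$ therefore satisfy $yg^{(J)}\le1+y'g^{(J)}$. Thus $g_y$ is bounded, and $f=g_y=1/(y-Sg_y)$ is admissible with value $y$. ∎

The bound $m\le 2t$ in the next lemma uses the argument behind the $L^2$ bound of [10].

**Lemma 2.** *Let $v$ be continuous and nonincreasing with $\rho(v,t)<1$, and let $g:=\sum_jc_j$. Then*
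$$t\le m\le2t,\qquad \rho^2/4\le\int_0^tv\le1/2 .$$
*If $v=1$ on $[0,t_0]$ with $0<t_0\le t$, then also*
$$g\le t_0^{-1/2},\qquad 1-\rho\ge\frac{\sqrt{t_0}}{4(1+\Psi)^2}.$$

*Proof.* By the preceding proof, the series for $g$ and $h:=\sum_j(2j+1)c_j$ converge uniformly. The equation for $g_y$ and its derivative at $y=1$ give
$$1/g=1-Sg,\qquad h=g^2(1+Sh).$$
The operator $Ff:=gS(gf)$ has a symmetric nonnegative kernel, and $F(h/g)\le h/g$. Schur's test gives $\|F\|\le1$ on $L^2$. Since $g=1+F1$, it follows that $t\le m\le2t$.

Constant functions in Lemma 1 give $\rho^2\le4\int v$. The function $\varphi(x):=1-\int_x^tvg$ satisfies $\varphi\ge1/g$. Hence $(\varphi^2)'\ge2v$, and $\varphi(t)=1$ implies $\int v\le1/2$.

If $v=1$ on $[0,t_0]$, then $g$ is constant and maximal there. Testing $F$ on the indicator of $[0,t_0]$ gives $t_0g(0)^2\le1$. For $f:=g+\varepsilon h$, the bound $Sh\le\Psi$ yields
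$$1/f+Sf\le1-\varepsilon+\varepsilon^2h^2/g^3\le1-\varepsilon+\varepsilon^2t_0^{-1/2}(1+\Psi)^2 .$$
Minimizing over $\varepsilon>0$ proves the last claim. ∎

A continuous $w$ with $\rho(w,t)<1$ is called a *solution on $[0,t]$* if
$$w(x)=\Phi(m(w,x))\quad\text{for all }x\in[0,t].\tag{3}$$
Every solution is positive and nonincreasing. Next it is shown that solutions can be continued.

**Lemma 3.** *Let $w$ be a solution on $[0,t_1]$ and $w^+$ its extension by the constant $w(t_1)$. For all small $\delta>0$, $\rho(w^+,t_1+\delta)<1$. Moreover, exactly one measurable extension $v$ of $w$ with $0\le v\le w^+$ satisfies (3) on $[0,t_1+\delta]$, and it is a solution.*

*Proof.* Extending $f$ in Lemma 1 by a constant raises $\max(1/f+Sf)$ by at most $\delta f(t_1)$. This proves the first claim.

By monotonicity, $v\mapsto\Phi(m(v,\cdot))$ maps the stated set of extensions into itself. Its images are continuous. For two extensions, only trees with a label above $t_1$ have different weights. Replacing one edge weight at a time gives
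$$|m(v,x)-m(\tilde v,x)|\le\frac{\|v-\tilde v\|_\infty}{w(t_1)}\sum_jj\big(M_j(w^+,t_1+\delta)-M_j(w,t_1)\big).$$
The sum tends to zero with $\delta$ by dominated convergence. Hence the map is a contraction. ∎

**Theorem 1.** *Equation (3) has a unique maximal solution $w$, defined on a bounded interval $[0,t_c)$. As $t\uparrow t_c$, $\rho(w,t)\to1$ and $\Psi(w,t)\to\infty$. The number $\sigma_c(l):=\sqrt{t_c}$ has the following properties.*

*a) If $l\le1/2$, then $\sigma_c=1/2$ and $w=1$.*

*b) If $l>1/2$, then $\sigma_c>1/2$.*

*c) $(1-l)\log\sigma_c(l)\to1/4$ as $l\to1$.*

*Proof.* Put $t_0:=l(1-l)$. By (2) and monotonicity, $w=1$ is the only solution on $[0,t_0)$. If $l\le1/2$, the same holds on $[0,1/4)$, and the claims follow from the semicircle law.

Let $l>1/2$. Then $w=1$ is a solution on $[0,t_0]$, and Lemma 3 gives a unique maximal continuation. Lemma 2 gives $w(t)\ge\Phi(2t)$ and $\int w\le1/2$, so $t_c<\infty$. Extend $w$ continuously to $t_c$.

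If $\Psi$ were bounded, Lemma 2 would bound $\rho$ away from one. The inequality $M_j\le t\rho^{2j}$ would pass to the limit $t=t_c$, and Lemma 3 would contradict maximality. Thus $\Psi\to\infty$, and $\Psi\le t(1-\rho)^{-2}$ gives $\rho\to1$. Consequently $\int_0^{t_c}w\ge1/4$. Since $w<1$ on $(t_0,t_c)$, b) follows.

For c), let $\tau:=1-l\to0$. From $m\ge t$ it follows that $xw(x)\le\tau$. For $t_0\le t<t_c$ and $x\in[\tau t,t]$, Lemma 2 gives
$$Sg(x)\le t_0^{-1/2}\tau\big(1+\log(1/\tau)\big)=o(1).$$
The interval $[0,\tau t]$ contributes at most $\tau t\,t_0^{-1/2}=o(t)$ to $m$. Hence, uniformly in $t<t_c$,
$$w(t)=(1+o(1))\min\{1,\tau/t\}.$$
The function $f(x):=(\tau+2\int_0^xw)^{-1/2}$ satisfies $(1/f)'=wf$, and thus $1/f+Sf\le1/f(t)+\sqrt\tau$. Since $\rho\to1$, Lemmas 1 and 2 give $\int_0^{t_c}w\to1/2$. Therefore $\tau(1+\log(t_c/\tau))\to1/2$, which implies c). ∎

From now on $w$ is extended continuously to $t_c$ and by zero beyond $t_c$.

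### 2.3 Behavior before the breakdown

The algorithm follows the limiting profile as long as $\rho<1$. Varying bounds are included for later use.

**Lemma 4.** *Let $p$ be the identity, $0<t\le\sigma^2$ and $l_k=\ell(t_k)$ for a function $\ell:(0,t]\to(0,1)$. Let $v$ be continuous on $[0,t]$ with $\rho:=\rho(v,t)<1$ and*
$$v(x)=\min\{1,(1-\ell(x))/m(v,x)\}\quad\text{for }0<x\le t .$$
*Put $\bar\omega_k:=\sqrt{v(t_k)}$ and $\bar B_k:=I+H_k(\bar\omega)$. Then $\|B_{k(t)}-\bar B_{k(t)}\|\to0$. The extreme eigenvalues of $B_{k(t)}$ tend to $1\pm\rho$, and*
$$s^2\operatorname{tr}B_{k(t)}^{-1}\to m(v,t),\qquad s^2\operatorname{tr}B_{k(t)}^{-2}\to\Psi(v,t).$$

*Proof.* The spectral claims hold for $\bar B_{k(t)}$ by (F1), (F2) and Lemma 1. Hence only the first claim needs proof.

Put $\beta:=(1-\rho)/4$ and fix a small $\gamma>0$. Let $U$ be the strict upper triangle of $N$. With high probability, uniformly in $k\le k(t)$,
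$$\|\bar B_k-I\|\le\rho+\beta,\qquad s^2\operatorname{tr}\bar B_k^{-1}=m(v,t_k)+o(1),$$
$$|\alpha_k-s^2\operatorname{tr}B_{k-1}^{-1}|\le n^{-1/3}\|B_{k-1}^{-1}\|,\qquad\|a_k\|^2=t_k+o(1),$$
$$\|U\|\le3\sigma,\qquad\|U_{\lfloor\gamma n\rfloor}\|\le3\sigma\sqrt\gamma .$$
Uniformity in the first line follows from monotonicity in $k$ and continuity of $m$. The second line follows from (F4), because $a_k$ is independent of $B_{k-1}$. For the third, $U_k$ is a conditional expectation of a full Gaussian matrix. Hence $\mathbb E\|U_k\|\le2s\sqrt k$, and (F4) applies.

Put $\delta_k:=\omega_k-\bar\omega_k$, $\Delta:=\operatorname{diag}(\delta_k)$ and $D_k:=s^2\sum_{j\le k}\delta_j^2$. Since $B_k-\bar B_k=U_k\Delta_k+\Delta_kU_k^T$,
$$\|B_k-\bar B_k\|\le6\sigma\sqrt\gamma+6\sigma\max_{\gamma n<j\le k}|\delta_j|.\tag{4}$$
Suppose $k>\gamma n$ and $\|B_{k-1}-\bar B_{k-1}\|\le\beta$. Both inverses then have norm at most $1/(2\beta)$, and $\|B_{k-1}-\bar B_{k-1}\|_F^2\le4kD_{k-1}$. The resolvent identity gives
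$$s^2\big|\operatorname{tr}B_{k-1}^{-1}-\operatorname{tr}\bar B_{k-1}^{-1}\big|\le\frac{t_k}{2\beta^2}\sqrt{D_{k-1}} .$$
The values of $x\mapsto\min\{1,\sqrt{(1-l_k)/x}\}$ at $\alpha$ and $m$ differ by at most $|\alpha-m|/m$. As $m(v,t_k)\ge t_k$, this yields $\delta_k^2\le CD_{k-1}+o(1)$ with $C$ independent of $\gamma$.

Since $D_{\lfloor\gamma n\rfloor}\le\sigma^2\gamma$, Gronwall's inequality gives $|\delta_k|\le C'\sqrt\gamma$ for large $n$, with $C'$ independent of $\gamma$. For small $\gamma$, (4) is at most $\beta$, so the induction reaches $k(t)$. Finally let $\gamma\to0$. ∎

### 2.4 Condition number and approximation error

In this subsection $p$ is the identity. It is shown that, shortly after $t_c$, one eigenvalue dominates $B_k^{-1}$ and then grows by almost $1/l$ per step. For convenience, $N$ is extended to an infinite array with variance $s^2$, so that (1) continues beyond $n$.

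Let $\lambda_1\ge\dots\ge\lambda_k$ be the eigenvalues of $G:=B_k^{-1}$ and
$$T:=\operatorname{tr}G,\qquad \Gamma:=T-\lambda_1,\qquad\theta:=\Gamma/\lambda_1,\qquad\nu:=T^2/\operatorname{tr}G^2 .$$
The effective rank $\nu$ satisfies $1+\theta\le\nu\le(1+\theta)^2$. Since $\operatorname{tr}B_k=k$, also $T\ge k$ and $\Gamma\ge k-2$.

Given the past, the coordinates $\xi_i$ of $a_{k+1}/s$ in an eigenbasis of $G$ are independent standard normal variables. Put
$$\alpha:=\alpha_{k+1},\quad d:=d_{k+1},\quad b:=\frac{1-d}d\le\frac{1-l}l,\quad q_i:=\frac{\lambda_i\xi_i^2}{\sum_j\lambda_j\xi_j^2}.$$
A prime denotes the value after the next step. Block inversion gives $G'=(G\oplus0)+zz^T/d$ with $z=(\omega_{k+1}Ga_{k+1},-1)$. Therefore
$$\begin{gathered}T'=T+\frac1d+b\sum_iq_i\lambda_i,\qquad\lambda_1'\ge\lambda_1(1+bq_1),\\ \operatorname{tr}G'^2=\operatorname{tr}G^2+2b\sum_iq_i\lambda_i^2+(T'-T)^2 .\end{gathered}\tag{5}$$

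First, an effective rank which is large but much smaller than $k$ is shown to drift downward.

**Lemma 5.** *There are $\nu_0,\varepsilon_0,\delta_0>0$, depending only on $l$, such that $t_k\ge1/8$ and $\nu_0\le\nu\le\varepsilon_0k$ imply $\mathbb E\nu'\le\nu-\delta_0$, conditionally on the past.*

*Proof.* Put $\pi_i:=\lambda_i/T$, $P:=\sum\pi_i^2=1/\nu$ and $K:=\sum\pi_i^3$, so that $P^2\le K\le P^{3/2}$. Let
$$X:=\sum q_i\pi_i,\qquad Y:=\sum q_i\pi_i^2,\qquad\iota:=\frac1{dT}\le\frac{\varepsilon_0P}l,\qquad x:=bX+\iota .$$
By (5),
$$\frac{P^2}K(\nu-\nu')=\frac{\big[2b(Y-PX)+(1-P)x^2-2P\iota\big]/K}{1+(2bY+x^2)/P}.\tag{6}$$

Consider any sequence of admissible states with $P\to0$ and $\varepsilon_0\to0$. The variable $Z:=\sum\pi_i\xi_i^2$ tends to one in probability. Each of its negative moments is eventually bounded, because $\pi_i\le\sqrt P$ implies
$$\mathbb Ee^{-uZ}\le(1+2u\sqrt P)^{-1/(2\sqrt P)}\quad\text{for }u\ge0 .$$
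The variables $ZX/P$ and $ZY/K$ are convex combinations of the $\xi_i^2$. They have mean one and bounded moments. Hence the numerator in (6) is bounded in $L^2$, and the denominator, which is at least one, tends to one in probability.

Furthermore $\alpha=s^2TZ$, and $b$ is a uniformly continuous function of $\log\alpha$. Thus $b-\bar b\to0$, where $\bar b$ is its value at $\alpha=s^2T\ge1/8$. This value is at least $b_1:=\min\{1/8,1-l\}$. Since $\mathbb E(ZX)^2\ge P^2$, the expectation of (6) is at least
$$\frac{2\bar b(K-P^2)+\bar b^2P^2}K-o(1)\ge b_1^2-o(1).$$
As $K\ge P^2$, the claim holds with $\delta_0=b_1^2/2$. ∎

Next, a bounded effective rank is shown to lead to permanent dominance of $\lambda_1$ with positive probability. A step is called *good* if $d=l$ and $q_1\ge3/4$.

**Lemma 6.** *Let $t_k\ge1/8$ and $n$ be large. Probabilities are conditional on the past.*

*a) Every step multiplies $\theta$ by at most $2/l$, and every good step by at most a constant $\gamma<1$.*

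*b) If $\theta\le\nu_0$, all later steps are good with probability at least a constant $\delta_1>0$.*

*c) If $\theta\le n^{-3}$, all later steps are good and satisfy $q_1\ge1-1/n$ with probability $1-O(1/n)$.*

*Proof.* By (5), $\Gamma'\le\Gamma+1/l+b(1-q_1)\Gamma$. Hence
$$\theta'\le\theta\,\frac{1+b(1-q_1)+O(1/n)}{1+bq_1},$$
which proves a).

The variable $W:=\sum_{i\ge2}\lambda_i\xi_i^2/\Gamma$ has mean one and is independent of $\xi_1$. Since $s^2\Gamma\ge1/9$,
$$q_1=\frac{\xi_1^2}{\xi_1^2+\theta W},\qquad\alpha\ge\frac{\xi_1^2}{9\theta}.$$
For $J\ge9$, the event $\xi_1^2\ge J\theta(1+W)$ therefore implies $d=l$ and $q_1\ge1-1/J$. Its probability is at least
$$\max\Big\{1-\sqrt{2J\theta},\ \tfrac12\mathbb P(\xi_1^2\ge3J\theta)\Big\}.$$
Along good steps $\theta$ decreases geometrically. Multiplying these bounds proves b) with $J=9$ and c) with $J=n$. ∎

**Theorem 2.** *Let $p$ be the identity, $l\in(0,1)$ and $\sigma\ne\sigma_c(l)$.*

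*a) If $\sigma<\sigma_c$, then $\kappa_2(B)\to(1+\rho)/(1-\rho)$ with $\rho=\rho(w,\sigma^2)<1$.*

*b) If $\sigma>\sigma_c$, then*
$$\frac1n\log\kappa_2(B)\to\Big(1-\frac{\sigma_c^2}{\sigma^2}\Big)\log\frac1l ,$$
*and $\max_{k(t)\le k\le n}\omega_k\to0$ for every $t\in(t_c,\sigma^2]$.*

*c) In both cases,*
$$\frac1n\|B-A\|_F^2\to\frac2{\sigma^2}\int_0^{\sigma^2}x\big(1-\sqrt{w(x)}\big)^2dx .$$
*For $l\le1/2<\sigma$ this limit is $\sigma^2-1/(16\sigma^2)$.*

*Proof.* Note that
$$\|B-A\|_F^2=2\sum_k(1-\omega_k)^2\|a_k\|^2,\tag{7}$$
where $\|a_k\|^2=t_k+o(1)$ uniformly. Hence the case $\sigma<\sigma_c$ follows from Lemma 4.

Let $\sigma>\sigma_c$ and fix a small $\varepsilon>0$. By Theorem 1 and $m\le2t$, some $t\in(t_c-\varepsilon,t_c)$ satisfies $m^2/(\sigma^2\Psi)<\varepsilon^2$. By Lemma 4, at $k_0:=k(t)$ the bounds $\nu\le\varepsilon^2n$ and $T\le3n$ hold with high probability. From $k_0$ on, two phases are alternated.

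- A *descent* lasts until $\nu<\nu_0$. If $\nu>\varepsilon_0k$ occurs first, the procedure is aborted.
- An *attempt* then lasts until a step is not good or $\theta\le n^{-3}$ is reached. In the latter case the procedure succeeds.

By Lemma 5 and optional stopping, a descent starting at $\nu$ has expected length at most $\nu/\delta_0$. It is aborted with probability at most $\nu/(\varepsilon_0k_0)$. By Lemma 6, an attempt has length $O(\log n)$ and succeeds with probability at least $\delta_1$. A failed attempt leaves $\nu\le(1+2\nu_0/l)^2$.

The expected total length is thus $O(\varepsilon^2n+\log n)$, and the abort probability is $O(\varepsilon^2+1/n)$. With probability $1-O(\varepsilon)-o(1)$, success occurs at some $k_1\le k_0+\varepsilon n$ and the conclusion of Lemma 6 c) holds. Then (5) gives
$$\|B_k^{-1}\|\ge l^{-(k-k_1)}(1-1/n)^{k-k_1}\ge\tfrac14\,l^{-(k-k_1)}\quad\text{for }k_1\le k\le n .$$
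Conversely, (5) always gives $T'\le(T+1)/l$, so $\|B^{-1}\|=O(n\,l^{-(n-k_0)})$. Since $1\le\|B\|\le n$, letting $\varepsilon\to0$ proves the limit in b).

With high probability $\xi_1^2\ge n^{-4}$ in all steps up to $n$. Since $\alpha\ge s^2\lambda_1\xi_1^2$ and $\omega_k^2\le1/\alpha_k$, all $\omega_k$ with $k\ge k_1+\varepsilon n$ are exponentially small. The rows up to $k_0$ are covered by Lemma 4, and the rows in between contribute $O(\varepsilon n)$ to (7). Letting $\varepsilon\to0$ completes the proof. ∎

Hence the algorithm asymptotically discards the off-diagonal part of all rows after row $n\sigma_c^2/\sigma^2$, and its output is still exponentially ill-conditioned. As $\sigma\to\infty$, the typical exponent approaches the worst-case exponent $\log(1/l)$ of [1].

### 2.5 Permutation

No permutation raises the critical level, even if it is chosen with full knowledge of $A$. In particular, this covers the pivoting strategies of [1].

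**Theorem 3.** *Let $l\in(0,1)$ and $\sigma>\sigma_c(l)$. With high probability, the output of (1) satisfies $\kappa_2(B)\ge\exp(n^{1/11})$ for all permutations $p$ simultaneously.*

*Proof.* Enumerate the functions $(\pm x-q)_+$ with $q\in\mathbb Q$, and apply Theorem 6 of the appendix to the first $n$ of them. Suppose that for infinitely many $n$ some realization in the resulting event and some $p$ give $\kappa_2(B)<\exp(n^{1/11})$. Fix such a sequence.

Let $\eta:=n^{-1/10}$, $R_k:=(B_k+\eta I)^{-1}$ and
$$\hat m_k:=s^2\operatorname{tr}R_k,\qquad\hat\alpha_k:=a_k^TR_{k-1}a_k\le\alpha_k .$$
The sequence $\hat m_k$ is nondecreasing and at most $5\sigma^2$. Apart from at most $n^{2/3}$ *exceptional* indices, $|\hat\alpha_k-\hat m_{k-1}|\le\eta$. By Helly's theorem, along a subsequence $\hat m_{k(t)}\to\hat m(t)$ for every $t\in[0,\sigma^2]$. The function $v:=\Phi\circ\hat m$ is nonincreasing and at least $\Phi(5\sigma^2)>0$.

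*Step 1: the squared shrinkage factors converge to $v$.* Put $e_k:=\omega_k^2(\alpha_k-\hat\alpha_k)\ge0$. The pivots of $B+\eta I$ are $d_k+\eta+e_k\le2$. Let $\mu_i$ be the eigenvalues of $B$, and note that $1/\mu_i\le\kappa_2(B)$. Comparing determinants and using $\log(1+x)\le\frac x{1+x}(1+\log(1+x))$ gives
$$\frac12\sum_ke_k\le\sum_i\log\Big(1+\frac\eta{\mu_i}\Big)\le\eta\operatorname{tr}R_n\,\big(1+\log(1+\kappa_2(B))\big)=o(n).$$
If $\omega_k<1$, then $\omega_k^2\hat\alpha_k=1-l-e_k$. Hence in all cases
$$0\le\Phi(\hat\alpha_k)-\omega_k^2\le e_k/(1-l).\tag{8}$$
The step functions with values $\omega_k^2$ therefore converge to $v$ in $L^1$. By Theorem 6 a) and (F1), $s^2$ times the eigenvalue counting measure of $H_{k(t)}(\omega,p)$ converges weakly to $\mu_{v,t}$. Since $B$ is positive definite and the limit is symmetric,
$$\rho(v,\sigma^2)\le1.\tag{9}$$

*Step 2: if $v\le v^+$ on $[0,t]$ for a continuous $v^+\le1$ with $\rho(v^+,t)<1$, then $\hat m(t)=m(v,t)$.* Let $\tilde\omega$ be $\omega$ with the exceptional entries set to zero. By (8), monotonicity of $\hat m_k$ and uniform continuity of $v^+$,
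$$\tilde\omega_k^2\le v^+(t_k)+o(1)\quad\text{uniformly in }k\le k(t).$$
Choose rationals $\rho(v^+,t)<q<q'<1$ and let $\phi(x):=(-x-q)_+$. Lemma 1, (F2) and Theorem 6 a) give $\operatorname{tr}\phi(H_{k(t)}(\tilde\omega,p))\le n^{2/3}+o(1)$. This matrix thus has $O(n^{2/3})$ eigenvalues below $-q'$.

Restoring the exceptional entries is a change of rank at most $2n^{2/3}$, so the same holds for $H_{k(t)}(\omega,p)$. These eigenvalues contribute $O(s^2n^{2/3}/\eta)=o(1)$ to $\hat m_{k(t)}$. By Step 1, the contribution of the others tends to $m(v,t)$.

*Step 3: $v=w$ on $[0,t_c)$.* Step 2 with $v^+=1$ and (2) show that $v=1=w$ on $[0,l(1-l))$. Suppose $v=w$ on $[0,t_1)$ with $0<t_1<t_c$. Since $v$ is nonincreasing, $v\le w^+$ in the notation of Lemma 3. By Step 2, $v$ satisfies (3) on some $[0,t_1+\delta]$. Lemma 3 gives $v=w$ there. Hence the agreement extends up to $t_c$.

*Step 4: contradiction.* Put $\gamma:=\int_{t_c}^{\sigma^2}v>0$. A rooted plane tree with $j$ edges has $2j+1$ positions at which a sequence of new leaves can be inserted. Starting from trees with labels up to $t_c$, insert leaves with labels above $t_c$. Each leaf contributes a factor $\gamma$, and the resulting labeled trees are distinct. For $y>\sqrt\gamma$, summing the geometric series at each position gives
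$$\sum_jM_j(v,\sigma^2)\,y^{-2j-1}\ge\sum_jM_j(w,t_c)\,(y-\gamma/y)^{-2j-1}.$$
Choose $y>1$ with $0<y-\gamma/y<1$. The right side diverges, because $\rho(w,t_c)\ge1$. Thus $\rho(v,\sigma^2)\ge y>1$, contrary to (9). ∎

## 3 The algorithm with a varying bound

A bound depending on the step is already permitted in [1, Subsection 3.2]. In this section one is chosen which avoids the breakdown.

### 3.1 Choice of the bound

For $r\in(0,1)$ let
$$l_k:=\tfrac12\Big(1+\sqrt{1-r^2k/n}\Big).\tag{10}$$
This choice does not involve $\sigma$ and costs $O(n)$ additional operations. For every input with unit diagonal, the output is still positive definite and keeps the diagonal and the zeros of the input.

**Theorem 4.** *Let $p$ be the identity, $\sigma>0$, $\rho:=\min\{2\sigma,r\}$ and $l_k$ as in (10). Then*
$$\Big\|B-I-\frac\rho{2\sigma}N\Big\|\to0,\qquad\kappa_2(B)\to\frac{1+\rho}{1-\rho},\qquad\frac{\|B-A\|_F}{\sqrt n}\to\Big(\sigma-\frac r2\Big)_+ .$$

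*Proof.* Let $\ell(x):=\frac12(1+\sqrt{1-r^2x/\sigma^2})$ and $v:=\rho^2/(4\sigma^2)$. By (2), $\rho(v,\sigma^2)=\rho<1$. If $2\sigma\ge r$, then $v\,m(v,x)=1-\ell(x)$. Otherwise $v=1$ and $m(v,x)\le1-\ell(x)$. In both cases Lemma 4 applies with $t=\sigma^2$. The last claim follows from $\|N\|_F^2/n\to\sigma^2$. ∎

### 3.2 Comparison with other choices

No choice of shrinkage factors and permutation is asymptotically better, whether it is greedy or not. The error of $I+H(\omega,p)$, as an approximation of the permuted $A$, is $\|H(1-\omega,p)\|_F$.

**Theorem 5.** *Let $\sigma,\delta>0$ and $r\in(0,1)$. With high probability, all $\omega\in[0,1]^n$ and $p$ for which $I+H(\omega,p)$ is positive definite with condition number at most $(1+r)/(1-r)$ satisfy*
$$\|H(1-\omega,p)\|_F/\sqrt n\ge(\sigma-r/2)_+-\delta .$$

*Proof.* Let $\omega_*$ be the average of $\omega_{\max\{i,j\}}$ over $i\ne j$. For convex $\phi$, the map $\Omega\mapsto\mathbb E\operatorname{tr}\phi(\Omega\circ N)$, with the entrywise product, is convex on symmetric matrices. It is invariant under simultaneous permutations of rows and columns. Averaging over these permutations and applying Theorem 6 a) gives
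$$\operatorname{tr}\phi(H(\omega,p))\ge\mathbb E\operatorname{tr}\phi(\omega_*\tilde N)-o(n),\tag{11}$$
where $\tilde N$ is an independent copy of $N$. For each fixed convex Lipschitz $\phi$, this holds with high probability uniformly in $\omega$ and $p$.

Take $\phi(x)=(\pm x-r)_+$. If $2\sigma\omega_*\ge r+\delta$, the right side of (11) is positive for large $n$ by the semicircle law. Then $H(\omega,p)$ has eigenvalues above $r$ and below $-r$, which is excluded. Thus $\sigma\omega_*<(r+\delta)/2$.

Now let $\phi(x)=x^2$ on $[-3\sigma,3\sigma]$, continued by its tangents. Since $\phi(x)\le x^2$, (11) applied to $1-\omega$ gives
$$\|H(1-\omega,p)\|_F^2\ge n\sigma^2(1-\omega_*)^2-o(n),$$
which proves the claim. ∎

For example, Theorems 2 and 4 give the following values for $\sigma=1$ without pivoting.

| Bound | Limit of $\Vert B-A\Vert_F^2/n$ | $\kappa_2(B)$ |
|---|---|---|
| constant $l\le1/2$ | $0.9375$ | $l^{-(3/4+o(1))n}$ |
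| (10) with $r=0.9$ | $0.3025$ | $19+o(1)$ |

## 4 Conclusions

On the identity plus Gaussian noise, every constant pivot bound breaks down at a finite noise level, and no permutation prevents this. Without pivoting, the exponential rate of the condition number and the limiting error were determined.

The value $1/2$ appears in two ways. It is the largest constant bound whose critical level equals the noise level at which $A$ becomes indefinite. It is also the final value of the bound (10) as $r\to1$. Without pivoting, that bound asymptotically reproduces the best uniform shrinkage within a single factorization.

The results are asymptotic and concern exact arithmetic. Optimality refers to the row shrinkage class of [1], not to all correlation matrices. With pivoting, only the lower bounds of Theorems 3 and 5 were proved, and the exponent $1/11$ was not optimized. The exact rate under pivoting, and noise added to other correlation matrices, remain open.

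## Appendix

The following published results are used. In (F1) to (F3), $\omega\in[0,1]^n$ is deterministic and $C$ depends only on $\sigma$.

**(F1)** [9, Theorem 3.2 and its moment proof]. Suppose the step functions $x\mapsto\omega^2_{\lceil x/s^2\rceil}$ converge to $v$ in $L^1[0,t]$. Then $s^2$ times the eigenvalue counting measure of $H_{k(t)}(\omega)$ converges weakly in probability to $\mu_{v,t}$. Its expected moments converge as well.

**(F2)** [11, Corollary 2.2 and Lemma 2.4]. Let $V$ be the matrix of entry variances of $H_k(\omega)$. For every positive vector $f$ and $x\ge0$, with probability at least $1-e^{-x^2}$,
$$\|H_k(\omega)\|\le\max_i\big(1/f_i+(Vf)_i\big)+Cn^{-1/4}(\log n)^{3/4}+Csx .$$

**(F3)** For $\operatorname{Im}z>0$,
$$\big|\mathbb E\operatorname{tr}(zI+H(\omega))^{-1}\big|\le2n/|z|+C(\operatorname{Im}z)^{-5}.$$
Indeed, by [11, Theorem 2.8] the expected resolvent is within $Cn^{-1}(\operatorname{Im}z)^{-5}$ of its free counterpart. The latter is $\operatorname{diag}(g)$, where $1/g=z-Vg$ and $\operatorname{Im}g<0$. By [10, Theorem 2.1], the root mean square of $g$ is at most $2/|z|$.

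**(F4)** [13, Chapters 5 and 6]. Let $\xi$ be a standard Gaussian vector, $f$ an $L$-Lipschitz function and $Q$ a symmetric matrix. With an absolute constant $c>0$,
$$\mathbb P(|f(\xi)-\mathbb Ef(\xi)|>x)\le2e^{-cx^2/L^2},$$
$$\mathbb P(|\xi^TQ\xi-\operatorname{tr}Q|>x)\le2e^{-c\min\{x^2/\|Q\|_F^2,\ x/\|Q\|\}}.$$

These facts yield estimates which hold for all permutations and shrinkage factors at once. Below, $\tilde H$ is formed from an independent copy of $N$, and the expectation refers to that copy.

**Theorem 6.** *Let $\mathcal F_n$ be a deterministic set of at most $n$ Lipschitz functions and $\eta:=n^{-1/10}$. With high probability the following holds for all $p$ and $\omega\in[0,1]^n$.*

*a) For all $k\le n$ and $\phi\in\mathcal F_n$,*
$$\big|\operatorname{tr}\phi(H_k(\omega,p))-\mathbb E\operatorname{tr}\phi(\tilde H_k(\omega))\big|\le\operatorname{Lip}(\phi)\,n^{2/3}.$$

*b) Suppose $I+H(\omega,p)$ is positive semidefinite, and put $R_k:=((1+\eta)I+H_k(\omega,p))^{-1}$. Then $\operatorname{tr}R_n\le5n$, and all but at most $n^{2/3}$ indices satisfy*
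$$|a_k^TR_{k-1}a_k-s^2\operatorname{tr}R_{k-1}|\le\eta .$$

*Proof.* Put $\psi(x):=1/(\eta+(1+x)_+)$. This function is bounded by $\eta^{-1}$ and is $\eta^{-2}$-Lipschitz. Under the hypothesis of b), $R_k=\psi(H_k(\omega,p))$.

Rounding $\omega$ to multiples of $n^{-2}$ changes $H$ by $O(n^{-3/2})$ in the Frobenius norm, with high probability and in mean. A Lipschitz function of a symmetric matrix has the same Lipschitz constant in this norm, and $\|a_k\|\le\|N\|=O(1)$ with high probability. Hence it suffices to prove the two deviation bounds, with half the tolerance and with $\psi(H_k)$ in place of $R_k$, for at most $e^{4n\log n}$ fixed pairs $(\omega,p)$.

For a fixed pair, $\operatorname{tr}\phi(H_k)$ is a $\sqrt2\sigma\operatorname{Lip}(\phi)$-Lipschitz function of standard Gaussian variables. By (F4), a) fails with probability $\exp(-\Omega(n^{4/3}))$, which survives the union bound.

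For a fixed pair, $a_k$ is independent of the preceding columns. By (F4), the deviation bound in b) fails at index $k$ with conditional probability at most $2\exp(-\Omega(n\eta^4))$. More than $n^{2/3}$ failures therefore have probability at most $4^n\exp(-\Omega(n^{19/15}))$. This also survives the union bound.

Finally let $\phi(x):=\operatorname{Re}(1+\eta+i\eta+x)^{-1}$. It is $\eta^{-2}$-Lipschitz, and $\psi\le2\phi$ on $[-1,\infty)$. Part a) for this function and (F3) give
$$\operatorname{tr}R_n\le2\big(2n+C\eta^{-5}+\eta^{-2}n^{2/3}\big)\le5n$$
for large $n$. ∎
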